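\documentclass[11pt,letterpaper]{article}
\usepackage[hscale=0.8,vscale=0.85]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of the Approximation of Fokker-Planck Equations\\ with Positive Semi-Definite Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the approximation of solutions of the Fokker-Planck equation, and of its fractional variant, by Gaussian positive semi-definite (PSD) models. Suppose that the solution is a sum of squares of bounded functions with $\beta>2$ square-integrable derivatives. The main theorem of Raj, \c{S}im\c{s}ekli and Rudi states that $O(\eps^{-(d+1)/(\beta-2s)}(\log\frac1\eps)^{(d+1)/2})$ base points suffice for a residual of order $\eps$. Here $d$ is the space dimension and $s\in[1/2,1]$ is the power of the Laplacian. We give a short proof from Taylor's formula and, in the fractional case, Carath\'eodory's theorem. It uses no reproducing kernel Hilbert space and no scattered data inequality. For the classical equation it also removes the logarithm, and for the fractional equation it removes one hypothesis.
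\end{abstract}

\section{Introduction}

The law of a stochastic differential equation (SDE) evolves by a Fokker-Planck equation (FPE), which is fractional when the noise is a stable process. One can therefore sample from the SDE by solving the FPE approximately within a family of non-negative functions that are easy to sample from. Gaussian PSD models form such a family \cite{MBR20,RC21,MBR22}, and the cost of sampling is governed by their number $m$ of base points.

Raj, \c{S}im\c{s}ekli and Rudi \cite[Theorems 2 and 5]{RSR23} bound the value of $m$ needed for accuracy $\eps$. Their proof builds a positive operator on the Gaussian reproducing kernel Hilbert space (RKHS), bounds its trace, and projects it onto finitely many base points. The projection error is controlled by sampling inequalities of growing order for functions with scattered zeros \cite{RZ10} and by Gagliardo--Nirenberg inequalities. At both stages, each term of the equation is expanded and estimated separately.

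Our starting point is that a polynomial times a Gaussian is a limit of linear combinations of nearby Gaussians. It is thus enough to approximate by squares of polynomials, and Taylor polynomials turn out to suffice.

\paragraph{Contributions:}
\begin{itemize}
\item For the FPE we obtain error $O(\eps)$ with $m=O(\eps^{-(d+1)/(\beta-2)})$, for any fixed bandwidth (\textbf{Theorem~\ref{thm:fpe}}). This is \cite[Theorem 2]{RSR23} without its logarithmic factor. The construction uses one Taylor polynomial for each square.
\item For the fractional FPE we obtain error $O(\eps)$ with $m=O(\eps^{-(d+1)/(\beta-2s)}(\log\frac1\eps)^{(d+1)/2})$ (\textbf{Theorem~\ref{thm:frac}}). This is \cite[Theorem 5]{RSR23} without its assumption on Fourier transforms. The proof accounts for the mass of the solution outside the domain, which the fractional Laplacian sees.
\end{itemize}
Both theorems bound the distance to the solution as well as the residual. The appendix contains the complete proofs, which use no result of \cite{RSR23} or \cite{RC21}.

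\section{Related Work}

\paragraph{PSD models:}
These models were introduced in \cite{MBR20}. Rudi and Ciliberto \cite[Theorem 6]{RC21} proved an $L^2$ approximation rate by smoothing and RKHS projection. The analyses in \cite{MBR22,RSR23,CCGR24} build on that method, and we know of no other proof of the theorems of \cite{RSR23}. We keep one idea from \cite{RC21}, which is to cut off the high frequencies of each function before squaring it.

\paragraph{Approximation through polynomials:}
Mhaskar \cite{Mha96} obtained optimal rates for neural networks by approximating with polynomials and then realizing the polynomials as limits of divided differences. Calcaterra and Boldt \cite{CB08} use the same device for translates of one Gaussian. Proposition~\ref{prp:merge} is a version of it, and our proof of Theorem~\ref{thm:fpe} follows Mhaskar's plan. The dyadic summation in Lemma~\ref{lem:dyadic} is Bernstein's argument for inverse theorems \cite[Chapter 7]{DL93}. Averaging Taylor polynomials over their centre is also classical \cite{DS80}; we average their squares.

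\paragraph{Moment matching:}
Ghosal and van der Vaart \cite{GV01} reduce a Gaussian mixture to a finite one by matching moments. Kruijer, Rousseau and van der Vaart \cite{KRV10} approximate a smooth density by a continuous mixture and then by a finite one. Saha and Guntuboyina \cite{SG17} treat an arbitrary mixing measure, with the error measured on a compact set. Our proof of Theorem~\ref{thm:frac} adapts this scheme to PSD components and to a non-local operator. Lemma~\ref{lem:car} is an easy case of the Richter--Tchakaloff theorem \cite{BT06}.

\paragraph{The (fractional) Fokker-Planck equation:}
Recent numerical methods based on sums of Gaussians include \cite{BJLMZ26} for the FPE and \cite{JWZ26} for the fractional FPE. We study only the size of the approximating model.

\section{Notations and Background}

\paragraph{Notation:}
We put $n=d+1$, $z=(x,t)\in\R^n$ and $\Omega=(-R,R)^d\times(0,R)$. The norm of $L^p(\R^n)$ is $\|\cdot\|_p$. The Fourier transform is normalized by $u(z)=\int\hat u(\omega)e^{i\omega\cdot z}\,d\omega$, and $u$ is \emph{band-limited to $N$} if $\hat u(\omega)=0$ for $|\omega|>N$. We write $H^r$ for the Sobolev space $W_2^r(\R^n)$, with norm $\|(1+|\omega|)^r\hat u\|_2$.

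The constants in $\lesssim$ and $O(\cdot)$ may depend on $d,R,\beta,s,q$, on the norms of the given functions and on the bounds for the coefficients. They never depend on $\eps$, on $N$, or on the variables $a,y,z,\omega$.

We use Stein's extension theorem \cite[Chapter VI, Theorem 5]{Ste70}. For a box or a slab $U\subset\R^n$, it provides one linear extension operator that is bounded from $W_p^j(U)$ to $W_p^j(\R^n)$ for all integers $j\ge0$ and all $1\le p\le\infty$. By interpolation, this operator is bounded from $W_2^\beta(U)\cap L^\infty(U)$ to $H^\beta\cap L^\infty$.

\subsection{(Fractional) Fokker-Planck Equation}

For a drift $\mu(x,t)$ and a constant diffusion matrix $D$, the FPE is $\cL p=0$ and the fractional FPE is $\cL_sp=0$, where
\[
\cL p=\partial_tp+\sum_{i=1}^d\partial_{x_i}(\mu_ip)-\sum_{i,j=1}^dD_{ij}\,\partial_{x_i}\partial_{x_j}p,
\qquad
\cL_sp=\partial_tp+\sum_{i=1}^d\partial_{x_i}(\mu_ip)+(-\Delta)^sp .
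\]
The operator $(-\Delta)^s$ acts in $x$ at each fixed time. It is the Fourier multiplier $(\omega_1^2+\dots+\omega_d^2)^s$. We take $1/2\le s\le1$, the range given in the abstract of \cite{RSR23}.

\subsection{PSD Models for Probability Representation}

Let $k_\eta(z,z')=e^{-\eta|z-z'|^2}$. A \emph{Gaussian PSD model} of dimension $m$ and bandwidth $\eta>0$ is a function
\[
\tilde p(z)=\sum_{i,j=1}^mA_{ij}\,k_\eta(z_i,z)\,k_\eta(z_j,z),
\]
with base points $z_1,\dots,z_m\in\R^n$ and a positive semi-definite matrix $A$. A sum of $q$ squares of linear combinations of the $k_\eta(z_i,\cdot)$ is such a model, with $\operatorname{rank}A\le q$. A sum of models of the same bandwidth is again a model, with a block diagonal matrix, and the dimensions add. We need only one further property.

\begin{proposition}[Merging base points]\label{prp:merge}
Let $a\in\R^n$, $\eta>0$, and let $P_1,\dots,P_q$ be real polynomials of degree less than an integer $K$. Then $\sum_jP_j(z)^2e^{-2\eta|z-a|^2}$ is a limit in $H^2$ of Gaussian PSD models of dimension $K^n$, bandwidth $\eta$ and rank at most $q$, whose base points tend to $a$.
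\end{proposition}

\section{Approximation of the (Fractional) Fokker-Planck Equation}

Let $p^\star$ solve the equation under consideration in $\Omega$. We work under Assumptions 1 and 2 of \cite{RSR23}.

\begin{assumption}\label{as:sos}
For some $\beta>2$ we have $p^\star=\sum_{j=1}^qf_j^2$, with $f_1,\dots,f_q\in W_2^\beta\cap L^\infty$.
\end{assumption}

\begin{assumption}\label{as:coef}
The coefficients $\mu_i$, $\partial_{x_i}\mu_i$ and $D_{ij}$ are bounded on $\Omega$.
\end{assumption}

For the FPE, Assumption~\ref{as:sos} is imposed on $\Omega$. The fractional FPE involves $p^\star(x,t)$ for all $x\in\R^d$, so there it is imposed on $\R^d\times(0,R)$. This agrees with \cite{RSR23}, whose fractional estimates use the norms of the $f_j$ on all of $\R^{d+1}$.

The theorems of \cite{RSR23} are stated as bounds on the residual alone. Since the equations are homogeneous, the zero model satisfies such bounds. We prove the intended statements, in which the same model is also close to $p^\star$.

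Both constructions begin with a frequency cutoff. Fix a smooth even function $\chi:\R^n\to[0,1]$ that equals $1$ for $|\omega|\le1/2$ and $0$ for $|\omega|\ge1$. For $f\in L^2$ and real $N\ge1$, define $f_N$ by
\[
\widehat{f_N}(\omega)=\chi(\omega/N)\hat f(\omega).
\]

\subsection{Approximating Solution of Fokker-Planck Equation}

On a bounded set, a function band-limited to $N$ is exponentially close to a Taylor polynomial of degree $O(N)$. This gives the first step.

\begin{proposition}\label{prp:poly}
Let $\beta>2$ and $g\in H^\beta\cap L^\infty$. For every $N\ge1$ there is a real polynomial $P$ of degree $O(N)$ such that $\|g^2-P^2\|_{W_2^2(\Omega)}\lesssim N^{2-\beta}$.
\end{proposition}

We apply it to each $f_j$ divided by a fixed Gaussian, and then use Proposition~\ref{prp:merge}.

\begin{theorem}\label{thm:fpe}
Suppose that $\cL p^\star=0$ in $\Omega$ and that Assumptions~\ref{as:sos} and~\ref{as:coef} hold. Fix $\eta>0$. For every $\eps\in(0,1]$ there is a Gaussian PSD model $\tilde p$ of bandwidth $\eta$, rank at most $q$ and dimension
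\[
m=O\big(\eps^{-(d+1)/(\beta-2)}\big),
\]
with base points in $\Omega$, such that
\[
\|\tilde p-p^\star\|_{W_2^2(\Omega)}=O(\eps)\qquad\text{and}\qquad\|\cL\tilde p\|_{L^2(\Omega)}=O(\eps).
\]
Here the constants may also depend on $\eta$.
\end{theorem}

\begin{remark}
The proof in \cite{RSR23} uses the supremum norms of the first and second derivatives of the $f_j$, which Assumption~\ref{as:sos} does not control when $\beta$ is small compared with $d$. We do not need them. We estimate the difference of squares in $L^2$ only, and Lemma~\ref{lem:dyadic} then supplies all the derivatives at once, including the fractional ones.
\end{remark}

\subsection{Approximating Solution of Fractional Fokker-Planck Equation}

An approximation on $\Omega$ alone does not control $(-\Delta)^s$ on $\Omega$. We therefore first approximate on the whole space, by a continuous mixture of simple components.

Let $f\in H^\beta\cap L^\infty$, let $b=\lceil\beta\rceil$, and let $\gamma$ be the standard Gaussian density on $\R^n$. For $a\in\R^n$, let $P_a$ be the Taylor polynomial of $f_N$ at $a$ of degree less than $b$. Put
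\begin{equation}\label{eq:mixture}
u_a(z)=P_a(z)^2\,N^n\gamma\big(N(z-a)\big),\qquad p_N(z)=\int_{\R^n}u_a(z)\,da .
\end{equation}

\begin{proposition}\label{prp:mixture}
For every $N\ge1$ we have $\|p_N\|_1\lesssim1$ and $\|f^2-p_N\|_{H^{2s}}\lesssim N^{2s-\beta}$.
\end{proposition}

By Proposition~\ref{prp:merge}, each $u_a$ costs only $b^n$ base points. Carath\'eodory's theorem then selects $O((N\sqrt{\log N})^n)$ components that have almost the same effect on $\Omega$ as the whole mixture.

\begin{theorem}\label{thm:frac}
Let $1/2\le s\le1$. Suppose that $\cL_sp^\star=0$ in $\Omega$ and that Assumptions~\ref{as:sos} and~\ref{as:coef} hold. For every $\eps\in(0,1/2]$ there is a Gaussian PSD model $\tilde p$ of dimension
\[
m=O\big(\eps^{-(d+1)/(\beta-2s)}(\log\tfrac1\eps)^{(d+1)/2}\big)
\]
such that
\[
\|\tilde p-p^\star\|_{W_2^1(\Omega)}+\|(-\Delta)^s(\tilde p-p^\star)\|_{L^2(\Omega)}=O(\eps)
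\qquad\text{and}\qquad\|\cL_s\tilde p\|_{L^2(\Omega)}=O(\eps).
\]
\end{theorem}

\begin{remark}
Assumption 3 of \cite{RSR23}, on the Fourier transforms of $f_j$ and $(-\Delta)^sf_j$, is not used, and no decay rate is required of $p^\star$. The base points may lie outside $\Omega$, as the statement of \cite[Theorem 5]{RSR23} allows. For $0<s<1/2$ the equation has order one, and the same proof gives the exponent $(d+1)/(\beta-1)$.
\end{remark}

\begin{remark}
In both theorems the error $w=\tilde p-p^\star$ satisfies
\[
\sup_{0\le t\le R}\|w(\cdot,t)\|_{L^2((-R,R)^d)}\le R^{-1/2}\|w\|_{L^2(\Omega)}+R^{1/2}\|\partial_tw\|_{L^2(\Omega)}=O(\eps).
\]
Thus $\tilde p$ also approximates the initial condition and the density at every later time.
\end{remark}

\section{Conclusion}

The approximation theorems of \cite{RSR23} follow from a frequency cutoff, Taylor's formula and, for the non-local term, Carath\'eodory's theorem. Like the original statements, ours assert that a small model exists. We do not address how to fit it. In particular, our base points are clustered and we give no bound on the entries of $A$, so a well-spread set of base points, as in \cite{RSR23}, may be preferable in computations.

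\appendix
\begin{center}{\LARGE Appendix}\end{center}

\noindent We move the origin to the centre of $\Omega$ and put $\rho=\sup_{z\in\Omega}|z|$.

\section{Existence of an Appropriate PSD Model (Fokker-Planck Equation)}

\subsection{Useful Results}

Let $f\in H^\beta\cap L^\infty$. The function $f_N$ is real, smooth and band-limited to $N$. It is the convolution of $f$ with $N^n\varphi(N\,\cdot)$ for a fixed Schwartz function $\varphi$. For each multi-index $\alpha$, Young's inequality therefore gives
\begin{equation}\label{eq:young}
\|\partial^\alpha f_N\|_2+\|\partial^\alpha f_N\|_\infty\lesssim N^{|\alpha|}.
\end{equation}
Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\|f-f_N\|_2\lesssim N^{-\beta},\qquad\text{and}\qquad\|\partial^\alpha f_N\|_2\lesssim N^{|\alpha|-\beta}\quad\text{if }|\alpha|\ge\beta .
\end{equation}

\begin{lemma}\label{lem:dyadic}
Let $0\le r<\beta$ and $h\in L^2$. Suppose that for every $N\ge1$ we are given $h^{(N)}$, band-limited to $2N$, with $\|h-h^{(N)}\|_2\lesssim N^{-\beta}$. Then $\|h-h^{(N)}\|_{H^r}\lesssim N^{r-\beta}$.
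\end{lemma}

\begin{proof}
The difference $h^{(2N)}-h^{(N)}$ is band-limited to $4N$ and has $L^2$ norm $O(N^{-\beta})$. Its $H^r$ norm is therefore $O(N^{r-\beta})$. Sum these differences over $N,2N,4N,\dots$. The series converges to $h-h^{(N)}$ in $L^2$, and the bounds on the $H^r$ norms form a convergent geometric series.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $B>0$ and let $K\ge e^2\rho B$ be an integer. For a real function $u$ with $\hat u\in L^1$, define
\[
\Pi u(z)=\int_{|\omega|\le B}\hat u(\omega)\sum_{j<K}\frac{(i\omega\cdot z)^j}{j!}\,d\omega .
\]
This is a real polynomial of degree less than $K$, and
\[
\sup_\Omega|u-\Pi u|\le e^{-K}\|\hat u\|_1+\int_{|\omega|>B}|\hat u(\omega)|\,d\omega .
\]
If $u$ is band-limited to $B$, then $\Pi u$ is its Taylor polynomial at $0$ of degree less than $K$.
\end{lemma}

\begin{proof}
For $z\in\Omega$ and $|\omega|\le B$, the sum differs from $e^{i\omega\cdot z}$ by at most $(\rho B)^K/K!\le(e\rho B/K)^K\le e^{-K}$. Inserting this in the Fourier inversion formula gives the bound. The polynomial is real because $\hat u(-\omega)=\overline{\hat u(\omega)}$. The last claim follows by differentiating the inversion formula at $0$.
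\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:merge}]
By translation we may take $a=0$. For $0<\tau\le1$ put
\[
G_{j,\tau}(z)=P_j\Big(\frac{e^{\tau z_1}-1}{\tau},\dots,\frac{e^{\tau z_n}-1}{\tau}\Big)\,e^{-\eta|z|^2},
\]
where $z_1,\dots,z_n$ are the coordinates of $z$. This is a linear combination of the functions $e^{\tau\nu\cdot z-\eta|z|^2}$ with $\nu\in\{0,\dots,K-1\}^n$, and each of these is a multiple of $k_\eta(\tau\nu/(2\eta),z)$. Hence $\sum_jG_{j,\tau}^2$ is a model of the required kind.

As $\tau\to0$, the function $(e^{\tau\xi}-1)/\tau$ and its first two derivatives converge pointwise to $\xi$, $1$ and $0$, and all three are bounded by $e^{|\xi|}$. By dominated convergence, $G_{j,\tau}^2\to P_j^2e^{-2\eta|z|^2}$ in $H^2$.
\end{proof}

\subsection{Approximation by a Polynomial (Proof of Proposition~\ref{prp:poly})}

\begin{proof}
The function $g_N^2$ is band-limited to $2N$. By \eqref{eq:young} and \eqref{eq:planch},
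\[
\|g^2-g_N^2\|_2\le\|g-g_N\|_2\,\|g+g_N\|_\infty\lesssim N^{-\beta}.
\]
Lemma~\ref{lem:dyadic} gives $\|g^2-g_N^2\|_{H^2}\lesssim N^{2-\beta}$.

Let $K=\lceil e^2\rho N\rceil$, and let $P$ be the Taylor polynomial of $g_N$ at $0$ of degree less than $K+2$. For $|\alpha|\le2$, the Cauchy--Schwarz inequality gives $\|\widehat{\partial^\alpha g_N}\|_1\lesssim N^{2+n/2}$. Moreover $\partial^\alpha P$ is the Taylor polynomial of $\partial^\alpha g_N$ of degree less than $K+2-|\alpha|$. Fourier inversion and Lemma~\ref{lem:taylor} with $B=N$ now give
\[
\|g_N\|_{C^2(\Omega)}\lesssim N^{2+n/2},\qquad\|g_N-P\|_{C^2(\Omega)}\lesssim N^{2+n/2}e^{-K}.
\]
Therefore $g_N^2-P^2=(g_N-P)(g_N+P)$ has $C^2(\Omega)$ norm $O(N^{4+n}e^{-K})$, which is $O(N^{2-\beta})$.
\end{proof}

\subsection{Final Approximation Bound (Proof of Theorem~\ref{thm:fpe})}

\begin{proof}
Extend $e^{\eta|z|^2}f_j$ from $\Omega$ to a function $g_j\in H^\beta\cap L^\infty$, so that $p^\star=\sum_jg_j^2e^{-2\eta|z|^2}$ on $\Omega$. Proposition~\ref{prp:poly} with $N=\eps^{-1/(\beta-2)}$ gives polynomials $P_j$ of degree $O(N)$ such that
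\[
\Big\|p^\star-\sum_jP_j^2e^{-2\eta|z|^2}\Big\|_{W_2^2(\Omega)}\lesssim\eps .
\]
By Proposition~\ref{prp:merge}, the sum is within $\eps$ in $H^2$ of a model $\tilde p$ of dimension $O(N^n)$ and rank at most $q$, with base points in $\Omega$. Finally, Assumption~\ref{as:coef} gives
\[
\|\cL\tilde p\|_{L^2(\Omega)}=\|\cL(\tilde p-p^\star)\|_{L^2(\Omega)}\lesssim\|\tilde p-p^\star\|_{W_2^2(\Omega)}\lesssim\eps .\qedhere
\]
\end{proof}

\section{Existence of an Appropriate PSD Model (Fractional Fokker-Planck Equation)}

\subsection{Useful Results}

\begin{lemma}\label{lem:car}
Let $\Phi:\R^n\to\R^M$ be continuous and integrable. Then $\int\Phi=\sum_{i=1}^M\lambda_i\Phi(a_i)$ for some points $a_i\in\R^n$ and weights $\lambda_i\ge0$.
\end{lemma}

\begin{proof}
Let $V$ be the span of the values of $\Phi$, and let $\Gamma$ be the convex cone they generate. Clearly $\int\Phi\in V$. If $\int\Phi\notin\Gamma$, separation gives a non-zero linear form $\ell$ on $V$ with $\ell\ge0$ on $\Gamma$ and $\ell(\int\Phi)\le0$. The continuous non-negative function $\ell\circ\Phi$ must then vanish identically, so $\ell=0$ on $V$, a contradiction. Hence $\int\Phi\in\Gamma$. By Carath\'eodory's theorem, every point of a convex cone in $\R^M$ is a non-negative combination of at most $M$ of its generators.
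\end{proof}

\subsection{Approximation by a Mixture (Proof of Proposition~\ref{prp:mixture})}

\begin{proof}
Substituting $a=z-y/N$ in \eqref{eq:mixture} gives
\[
p_N=\int F_y^2\,\gamma(y)\,dy,\qquad\text{where}\quad
F_y(z)=\sum_{|\alpha|<b}\frac{(y/N)^\alpha}{\alpha!}\,\partial^\alpha f_N(z-y/N).
\]
By \eqref{eq:young}, $\|F_y\|_2+\|F_y\|_\infty\lesssim(1+|y|)^b$. In particular $\|p_N\|_1=\int\|F_y\|_2^2\,\gamma(y)\,dy\lesssim1$. Each $F_y$ is band-limited to $N$, so $p_N$ is band-limited to $2N$.

Taylor's formula reads
\[
f_N(z)-F_y(z)=b\sum_{|\alpha|=b}\frac{(y/N)^\alpha}{\alpha!}\int_0^1\theta^{b-1}\,\partial^\alpha f_N(z-\theta y/N)\,d\theta .
\]
Together with \eqref{eq:planch}, it gives $\|f-F_y\|_2\lesssim(1+|y|)^bN^{-\beta}$. Hence
\[
\|f^2-p_N\|_2\le\int\|f-F_y\|_2\,\|f+F_y\|_\infty\,\gamma(y)\,dy\lesssim N^{-\beta}.
\]
Lemma~\ref{lem:dyadic} with $r=2s$ completes the proof.
\end{proof}

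\subsection{Compression and Final Approximation Bound (Proof of Theorem~\ref{thm:frac})}

\begin{proof}
Let $\cS$ consist of the identity, the $n$ first partial derivatives and $(-\Delta)^s$. Since $2s\ge1$, each $S\in\cS$ is a Fourier multiplier whose symbol is bounded by $(1+|\omega|)^{2s}$. Extend the $f_j$ from $\R^d\times(0,R)$, translated as above, to elements of $H^\beta\cap L^\infty$. This does not change $Sp^\star$ on $\Omega$, because $(-\Delta)^s$ acts at fixed time. Put
\[
N=2\eps^{-1/(\beta-2s)},\qquad B=N\sqrt{8(n+2+\beta)\log N},\qquad K=\lceil e^2\rho B\rceil,
\]
and let $\Pi$ be as in Lemma~\ref{lem:taylor}. Fix $f=f_j$, and let $u_a$ and $p_N$ be given by \eqref{eq:mixture}.

\medskip\noindent\textbf{Step 1: selecting finitely many components.}
For real $u\in L^1$, let $\Lambda u\in\R^M$ list the number $\int u$ and the coefficients of the polynomials $\Pi Su$ for $S\in\cS$. Thus $M\le1+(n+2)K^n$. Each coefficient is an integral of $\hat u$ against a bounded function on $\{|\omega|\le B\}$, so $\Lambda$ is a well-defined bounded linear map on $L^1$.

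The map $a\mapsto u_a$ is continuous into $L^1$. Since $u_a\ge0$, we also have $\int\|u_a\|_1\,da=\|p_N\|_1<\infty$. Apply Lemma~\ref{lem:car} to $\Phi(a)=\Lambda u_a$, whose integral is $\Lambda p_N$ by Fubini's theorem. We obtain $v=\sum_{i=1}^M\lambda_iu_{a_i}$, with $\lambda_i\ge0$, such that
\begin{equation}\label{eq:match}
\Pi Sv=\Pi Sp_N\quad\text{for all }S\in\cS,\qquad\quad\sum_i\lambda_i\|u_{a_i}\|_1=\int\|u_a\|_1\,da\lesssim1 .
\end{equation}

\medskip\noindent\textbf{Step 2: comparing $v$ with $p_N$ on $\Omega$.}
If $Q$ is a polynomial of degree at most $2b$, then $\widehat{Q\gamma}$ is a polynomial times $e^{-|\omega|^2/2}$. All norms on this finite-dimensional space of polynomials $Q$ are equivalent, so $|\widehat{Q\gamma}(\omega)|\lesssim\|Q\gamma\|_1\,e^{-|\omega|^2/4}$. Translating and dilating, we get
\[
|\widehat{u_a}(\omega)|\lesssim\|u_a\|_1\,e^{-|\omega|^2/(4N^2)}.
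\]
By the second part of \eqref{eq:match}, both $u=v$ and $u=p_N$ therefore satisfy $|\widehat{Su}(\omega)|\lesssim(1+|\omega|)^2e^{-|\omega|^2/(4N^2)}$. Since $\int(1+|\omega|)^2e^{-|\omega|^2/(8N^2)}\,d\omega\lesssim N^{n+2}$, Lemma~\ref{lem:taylor} gives, for both functions,
\[
\sup_\Omega|Su-\Pi Su|\lesssim N^{n+2}\big(e^{-K}+e^{-B^2/(8N^2)}\big)\lesssim N^{-\beta}.
\]
The first part of \eqref{eq:match} now yields $\sup_\Omega|S(v-p_N)|\lesssim N^{-\beta}$. With Proposition~\ref{prp:mixture}, we conclude that
\begin{equation}\label{eq:final}
\|S(f^2-v)\|_{L^2(\Omega)}\lesssim N^{2s-\beta}\le\eps\qquad\text{for all }S\in\cS .
\end{equation}

\medskip\noindent\textbf{Step 3: passing to a PSD model.}
Each $\lambda_iu_{a_i}$ is the square of a polynomial of degree less than $b$ times $e^{-2\eta|z-a_i|^2}$, with $\eta=N^2/4$. By Proposition~\ref{prp:merge}, $v$ is within $\eps$ in $H^2$ of a model of bandwidth $\eta$ and dimension $Mb^n$. Since $2s\le2$, estimate \eqref{eq:final} remains true with this model in place of $v$.

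Add the models obtained for $f_1,\dots,f_q$. The result is a model $\tilde p$ with $\|S(\tilde p-p^\star)\|_{L^2(\Omega)}\lesssim\eps$ for all $S\in\cS$. Its dimension is
\[
m=qMb^n\lesssim\big(N\sqrt{\log N}\big)^n\lesssim\eps^{-(d+1)/(\beta-2s)}(\log\tfrac1\eps)^{(d+1)/2}.
\]
Finally, Assumption~\ref{as:coef} gives
\[
\|\cL_s\tilde p\|_{L^2(\Omega)}=\|\cL_s(\tilde p-p^\star)\|_{L^2(\Omega)}\lesssim\sum_{S\in\cS}\|S(\tilde p-p^\star)\|_{L^2(\Omega)}\lesssim\eps .\qedhere
\]
\end{proof}

\end{document}
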